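\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Rs}{R^\star}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Can One Encoder Serve Every Budget?\\
All Information Bottlenecks Are Nearly Successively Refinable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian data the solutions of the information bottleneck (IB) are nested: every operating point is reached by discarding part of one representation. We prove that this holds for every source with finitely many labels, up to universal constants. There is a budget-free representation whose truncation to rate $r$, read by a budget-free decoder, retains at least $82\%$ of the optimal relevance, simultaneously for all $r$. A second one stays within $0.098\,I(X;Y)$ of the entire IB curve, and a third loses no relevance and uses at most $e$ times the optimal rate. No sufficiency assumption is made, and the constants do not depend on the alphabets, the loss or the decoder family. In this generality the factor $e$ is optimal, and the other two constants cannot be improved beyond $\sqrt3/2$ and $0.090$. In particular, the worst-case rate overhead of successive refinement, over all finite sources and distortion measures, is exactly $e$. For the classical IB with Bayes decoders, we show that essentially the whole rate spent at one budget can be useless at the next, and that the worst-case cost of nesting with $K$ labels is $\Theta(\log K)$.
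\end{abstract}

\section{Introduction}\label{sec:intro}
The IB \cite{tishby99} asks for the largest relevance $I(T;Y)$ of a representation $T$ of $X$ whose rate $I(X;T)$ is at most $r$. We call this value $\Rs(r)$. Each rate, or each Lagrange multiplier $\lambda=1/\beta$, poses its own optimization problem. Tavakoli and Bose \cite{tavakoli26} ask how much of the solution has to depend on the budget. They show that a nearly sufficient statistic can be computed first at little cost. In their architecture, however, all the compression takes place afterwards, in a compressor and a decoder fitted anew for each $\beta$. We ask whether the compression itself can be done once.

\paragraph{What the Gaussian case promises.}
For jointly Gaussian $(X,Y)$ the optimum is $T_\beta=D(\beta)WX+\xi$, with a fixed matrix $W$, standard Gaussian noise $\xi$, and diagonal gains that increase with $\beta$ \cite{chechik05}. A low-rate solution is therefore a degraded version of every high-rate solution. Information acquired at one budget remains fully useful at all larger budgets. This is successive refinability \cite{equitz91}, and it is the property that nested dropout and Matryoshka representations aim for in practice \cite{rippel14,kusupati22}.

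\paragraph{Rate control by truncation.}
We study the architecture
\begin{equation}
X\ \longmapsto\ F=(F_t)_t,\qquad T=F_{\le s}=(F_t)_{t\le s},\qquad \widehat Y=G(T).
\label{eq:arch}
\end{equation}
The stochastic representation $F$ is an ordered sequence of blocks. Neither $F$ nor the decoder $G$ knows the budget, which only selects the cut point $s$. The rate is the information in the entire prefix, so a block that has become obsolete must still be paid for.

\paragraph{Questions and contributions.}
\textbf{(Q1) Existence:} can one such representation follow the whole IB curve of an arbitrary source? \textbf{(Q2) Price:} how much loss is unavoidable?
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{Universal nesting (Q1; Theorem~\ref{thm:main}).} For every source, each of the following can be achieved by one representation at all rates: relevance $0.82\,\Rs(r)$ at rate $r$; relevance $\Rs(r)-0.098\,I(X;Y)$ at rate $r$; relevance $\Rs(r)$ at rate $er$. The theorem also covers accuracy, restricted variational decoders and general losses.
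\item \textbf{The price for general losses (Q2; Theorems~\ref{thm:menu} and~\ref{thm:lower}).} We reduce the worst case over sources to a combinatorial problem. It shows that $e$ is optimal, and places the other two optimal constants in $[0.82,0.867]$ and $[0.090,0.098]$.
\item \textbf{The price for Bayes decoders (Q2; Theorem~\ref{thm:bayes}).} In the classical IB, attaining a fraction $q$ of $\Rs(r_1)$ at rate $r_1$ and then all of $\Rs(r_2)$ requires total rate $r_2+qr_1$ in the worst case, with the coefficient of $r_1$ exact. In particular, training one high-rate optimum and compressing it can lose almost all relevance at a lower rate.
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Positioning: what must change with the budget, and what is guaranteed.}
\begin{tabular}{@{}P{3.3cm}P{3cm}P{3.6cm}P{4.6cm}@{}}\toprule
Result & Setting & Depends on the budget & Guarantee\\\midrule
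Gaussian IB \cite{chechik05} & Gaussian & gains, decoder & exact\\
Lastras--Berger \cite{lastras01} & squared error & number of layers & $1/2$ bit per dimension\\
Tavakoli--Bose \cite{tavakoli26} & finite labels & compressor, decoder & function of the sufficiency deficit and of $|\cY|$\\
This paper & finite labels, general losses & cut point & universal constants\\\bottomrule
\end{tabular}
\end{table}

\section{Problem formulation and related work}\label{sec:prelim}
All logarithms are to base $e$. The input $X$ is standard Borel and the label $Y$ lies in a set $\cY$ of size $K<\infty$. Every representation satisfies $Y-X-T$. A decoder $g$ maps $T$ into a compact metric space $\cA$ of predictions. The loss $\ell:\cY\times\cA\to[0,\infty]$ is lower semicontinuous, and $L_0=\min_a\E\,\ell(Y,a)$ is finite. Define the \emph{relevance}, the optimal curve and the Lagrangian by
\[
V(T)=L_0-\inf_g\E\,\ell(Y,g(T)),\qquad
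\Rs(r)=\sup_{I(X;T)\le r}V(T),\qquad
J_\lambda(T)=L_0-V(T)+\lambda I(X;T),
\]
and put $J^\star(\lambda)=\inf_TJ_\lambda(T)$. Always $0\le V(T)\le V(X)$.

The \emph{classical IB} takes $\cA$ to be the simplex $\mathcal P(\cY)$ and $\ell(y,a)=-\log a(y)$. Then $V(T)=I(T;Y)$ and $J_\lambda(T)=H(Y|T)+\lambda I(X;T)$. A closed subset of the simplex models a restricted variational decoder \cite{alemi17}. The $0$--$1$ loss gives the gain in accuracy over the best constant guess, and $Y=X$ gives ordinary rate--distortion theory.

\begin{definition}[Nested family]\label{def:nested}
A family $(T_r)_{r>0}$, jointly generated from $X$, is \emph{nested} if $T_{r'}$ is a function of $T_r$ whenever $r'\le r$. It is \emph{$(\sigma,\rho,\delta)$-competitive}, for $\sigma,\rho,\delta\ge0$, if for all $r>0$
\begin{equation}
I(X;T_r)\le\sigma r,\qquad V(T_r)\ge\rho\,\Rs(r)-\delta\,V(X).
\label{eq:comp}
\end{equation}
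Its \emph{separation gap} is $\Delta(\lambda)=\inf_rJ_\lambda(T_r)-J^\star(\lambda)$.
\end{definition}

The gap is measured as in \cite{tavakoli26}. Our lower bounds use only finitely many rates, so they also apply to Markov chains $Y-X-T_m-\dots-T_1$: replacing $T_i$ by $(T_1,\dots,T_i)$ changes neither its rate nor its relevance.

\paragraph{Related work.}
\emph{Successive refinement:} Equitz and Cover \cite{equitz91} characterize exact refinability and show that it can fail. The achievable region is due to Rimoldi \cite{rimoldi94}; see \cite{effros99} for many layers. Lastras and Berger \cite{lastras01}, whose title ours echoes, bound the rate loss under squared error by half a bit per dimension; see also \cite{feng03}. That bound is specific to the distortion and gives no bounded ratio at low rates. No and Weissman \cite{no17} prove exact refinability when intermediate decoders use logarithmic loss on the source itself.
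\emph{Nested IB:} multi-layer regions are studied in \cite{yang17,mahvari21}; the counterexample in \cite{yang17} uses different labels at different layers. Charvin, Catenacci Volpi and Polani \cite{charvin23} study our single-label problem. They prove exact refinability in special cases and observe small losses in numerical examples. Universal representations for other trade-offs appear in \cite{zhang21,nguyen26}. We know of no earlier constant-factor guarantee for nested IB representations of arbitrary sources.
\emph{Incremental algorithms:} concatenating solutions along a randomly shifted geometric scale is a standard method \cite{goemans98,chrobak08,lin10,disser23}, and concatenating Lagrangian solutions appears in \cite{archer08}. The number $e$ is the optimal ratio of randomized online bidding \cite{chrobak08}, and both of our bounds on the rate factor rest on that problem. What we add there is the reduction showing that no stochastic encoder can do better. The two relevance guarantees use a different schedule, geometric in $\beta$, which the next section makes exactly computable.

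\section{The IB curve as a spectrum of modes}\label{sec:modes}
A Gaussian source consists of modes, each of which turns on at a critical budget. A general source has no such coordinates, but its curve has an analogous decomposition.

\begin{lemma}[Optimal encoders]\label{lem:curve}
$\Rs$ is concave, nondecreasing and continuous on $[0,\infty)$, with $\Rs(0)=0$. There is a kernel $Q_r(da|x)$, measurable in $(r,x)$, whose output $A\in\cA$ satisfies $I(X;A)\le r$ and $L_0-\E\,\ell(Y,A)=\Rs(r)$.
\end{lemma}
\begin{proof}
This is the usual compactness argument \cite{csiszar74}. Let $U=P_{Y|X}(\cdot|X)$ and $d(p,a)=\sum_yp(y)\ell(y,a)$, with $0\cdot\infty=0$. Any $A=g(T)$ has $\E\,\ell(Y,A)=\E\,d(U,A)$ and $I(U;A)\le I(X;T)$. Conversely, every law of $(U,A)$ with the correct first marginal is realized by an encoder with $I(X;A)=I(U;A)$.

These laws form a weakly compact convex set. On it, $\E\,d$ is affine, $I(U;A)$ is convex, and both are lower semicontinuous. Hence the supremum defining $\Rs$ is attained, and $\Rs$ is concave and upper semicontinuous. Being also nondecreasing, it is continuous. At rate zero $A$ is independent of $U$, so $\Rs(0)=0$. Finally, the set of pairs ($r$, optimal law at $r$) is closed and has nonempty compact sections. It therefore has a Borel selection, which we disintegrate with respect to $U$, measurably in $r$.
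\end{proof}

Let $\phi(x)$ be the right derivative of $\Rs$ at $x>0$. It is nonincreasing, and $\Rs(r)=\int_0^r\phi\le V(X)$. We regard $dx$ as a mode of rate $dx$, relevance $\phi(x)\,dx$ and critical budget $1/\phi(x)$. Integrals in $x$ below run over $\{\phi>0\}$. Put
\begin{equation}
r_\star(\beta)=\int\one\{\beta\phi(x)\ge1\}\,dx,
\qquad\text{so that}\qquad
\Rs(r_\star(\beta))=\int\phi(x)\one\{\beta\phi(x)\ge1\}\,dx.
\label{eq:modes}
\end{equation}
Then $r_\star(\beta)\le\beta V(X)$, and $Q_{r_\star(\beta)}$ minimizes $J_{1/\beta}$. Both expressions in \eqref{eq:modes} are additive over modes, even if the optimal encoders at different budgets have nothing in common.

\section{Nesting theory: universal constants}\label{sec:upper}
\begin{definition}[Restart representation]\label{def:restart}
A \emph{schedule} is a nondecreasing $\tau:\R\to[0,\infty)$ with $\int_{-\infty}^0\tau<\infty$. Draw $\Theta$ uniformly from $[0,1)$, independently of $(X,Y)$. For each $t\in\Theta+\mathbb Z$, draw a block $F_t\sim Q_{\tau(t)}(\cdot|X)$, independently given $(X,\Theta)$. The prefix $F_{\le s}$ consists of $\Theta$ and the blocks with $t\le s$. The decoder $G$ outputs the last block it receives.
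\end{definition}

\begin{lemma}[Rate and relevance of a prefix]\label{lem:prefix}
For every $s\in\R$,
\[
I(X;F_{\le s})\le\mathsf r(s):=\int_{-\infty}^s\tau(t)\,dt,\qquad
L_0-\E\,\ell(Y,G(F_{\le s}))=\mathsf v(s):=\int_{s-1}^s\Rs(\tau(t))\,dt.
\]
\end{lemma}
\begin{proof}
Condition on $\Theta$, which is independent of $X$. Mutual information is subadditive over observations that are independent given $X$; for countably many, pass to the limit of finite subfamilies. So the rate is at most $\E\sum_{t\in\Theta+\mathbb Z,\,t\le s}\tau(t)=\mathsf r(s)$. The index of the last block is uniform on $(s-1,s]$, which gives the second formula.
\end{proof}

The main theorem rests on one scalar inequality. Fix
\[
y=0.39,\qquad c=y+e^y-1=0.8669\ldots,\qquad h_0=y+1-e^{-y}=0.7129\ldots.
\]

\begin{lemma}[Loss on one mode]\label{lem:scalar}
Let $h\in\{0,h_0\}$, $u=c+h$, $N(z)=(z+h)^+/u$ and $\psi(z)=\min\{N(z),1\}-N(z)e^{-z}$. For all $z\in\R$,
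\[
\psi(z)\ge(0.82-e^{-z})^+\quad\text{if }h=0,\qquad\qquad
\psi(z)\ge(1-e^{-z})^+-0.098\quad\text{if }h=h_0.
\]
\end{lemma}
\begin{proof}
Let $\kappa(z)=(1-e^{-z})^+-\psi(z)$. Then
\[
u\,\kappa(z)=\begin{cases}
0,&z\le-h,\\
(z+h)(e^{-z}-1),&-h\le z\le0,\\
(c-z)(1-e^{-z}),&0\le z\le c,\\
(z-c)e^{-z},&z\ge c.
\end{cases}
\]
The third piece has derivative $e^{-z}(c-z+1-e^z)$, so its maximum is at $z=y$. The second piece is trivial for $h=0$. For $h=h_0$, its derivative with respect to $w=-z$ is $e^w(h_0-w-1+e^{-w})$, so its maximum is at $w=y$. Both maxima equal $e^y+e^{-y}-2<0.1541$. The last piece has maximum $e^{-1-c}<0.1547$. Therefore $\kappa\le0.1547/1.5799<0.098$ for $h=h_0$, as required.

For $h=0$ we get $\kappa\le0.1547/0.8669<0.18$, hence $\psi(z)\ge0.82-e^{-z}$. This bound is positive for $z\ge c$. For $z\le c$ we have $\psi(z)=N(z)(1-e^{-z})\ge0$.
\end{proof}

\begin{theorem}[Universal nesting]\label{thm:main}
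For every source and loss as in Section~\ref{sec:prelim}, there are nested families that are
\[
\textup{(a)}\ (1,\,0.82,\,0)\text{-competitive},\qquad
\textup{(b)}\ (1,\,1,\,0.098)\text{-competitive},\qquad
\textup{(c)}\ (e,\,1,\,0)\text{-competitive}.
\]
Each consists of prefixes of one restart representation, and the stated relevance is attained by the budget-free decoder $G$. In case \textup{(b)}, $\sup_{\lambda>0}\Delta(\lambda)\le0.098\,V(X)$.
\end{theorem}
\begin{proof}
We may assume $\Rs\not\equiv0$. For (a) and (b), take $h=0$ and $h=h_0$ respectively, put $u=c+h$, and use the schedule
\[
\tau(t)=r_\star(e^{ut})\le e^{ut}V(X).
\]
The blocks are thus optimal encoders at budgets in geometric progression. The function $\mathsf r$ is continuous and nondecreasing, with limits $0$ and $\infty$, and is strictly increasing where it is positive. Given $r>0$, let $s$ solve $\mathsf r(s)=r$ and set $T_r=F_{\le s}$. This family is nested, and $I(X;T_r)\le r$.

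Put $\lambda=e^{h-us}$ and $z(x)=\log(\phi(x)/\lambda)$. By \eqref{eq:modes}, mode $x$ contributes to $\tau(t)$ exactly when $t\ge-u^{-1}\log\phi(x)$. The set of such $t\le s$ has length $N(z(x))$, and its part in $(s-1,s]$ has length $\min\{N(z(x)),1\}$. By Tonelli's theorem,
\[
r=\int N(z(x))\,dx,\qquad \mathsf v(s)=\int\phi(x)\min\{N(z(x)),1\}\,dx.
\]
Since $\lambda=\phi(x)e^{-z(x)}$, this yields
\begin{equation}
\mathsf v(s)-\lambda r=\int\phi(x)\,\psi(z(x))\,dx.
\label{eq:key}
\end{equation}
For any $\rho>0$ we have $\int(\rho\phi-\lambda)^+dx\ge\rho\Rs(r)-\lambda r$. In case (a), \eqref{eq:key} and Lemma~\ref{lem:scalar} give
\[
\mathsf v(s)-\lambda r\ge\int(0.82\,\phi-\lambda)^+dx\ge0.82\,\Rs(r)-\lambda r.
\]
In case (b) they give
\[
\mathsf v(s)-\lambda r\ge\int(\phi-\lambda)^+dx-0.098\int\phi\,dx\ge\Rs(r)-\lambda r-0.098\,V(X).
\]
Cancel $\lambda r$ and apply Lemma~\ref{lem:prefix}. The bound on $\Delta$ follows because $J^\star(\lambda')=\inf_{r>0}[L_0-\Rs(r)+\lambda'r]$ for every $\lambda'>0$.

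For (c), use the online bidding schedule $\tau(t)=e^t$ and set $T_r=F_{\le1+\log r}$. Then $\mathsf r(1+\log r)=er$. Moreover $\tau(t)\ge r$ for $t\ge\log r$, so $\mathsf v(1+\log r)\ge\Rs(r)$.
\end{proof}

\section{Optimality: the price of nesting}\label{sec:lower}
The decoder $G$ ignores every block but the last. One might expect a large gain from encoders that build on earlier blocks. We show that, over all losses, there is none in the worst case.

\subsection{Reduction to restarts}
A \emph{menu} is a list $0<r_1<\dots<r_m$ of rates together with values $0<v_1\le\dots\le v_m$. For $\cS\subseteq[m]=\{1,\dots,m\}$, let
\[
r(\cS)=\sum_{j\in\cS}r_j,\qquad v(\cS)=\max_{j\in\cS}v_j,\qquad v(\emptyset)=0.
\]
A \emph{plan} is a random chain $\cS_1\subseteq\dots\subseteq\cS_m\subseteq[m]$. It is $(\sigma,\rho,\delta)$-competitive if
\begin{equation}
\E\,r(\cS_i)\le\sigma r_i,\qquad \E\,v(\cS_i)\ge\rho v_i-\delta v_m\qquad(i\in[m]).
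\label{eq:plan}
\end{equation}

\begin{theorem}[Restarts are minimax optimal]\label{thm:menu}
For any $(\sigma,\rho,\delta)$ and $m$, the following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item Every menu of size $m$ has a $(\sigma,\rho,\delta)$-competitive plan.
\item For every source, loss and set of $m$ rates, there are nested representations satisfying \eqref{eq:comp} at those rates.
\item Statement \textup{(ii)} holds for finite sources with the $0$--$1$ loss.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Assume $\Rs\not\equiv0$ and take $v_j=\Rs(r_j)$, which is positive by concavity. Draw a plan independently of $(X,Y)$, and draw $A_j\sim Q_{r_j}(\cdot|X)$ independently given $X$. Let $T_i$ consist of the plan and $(A_j)_{j\in\cS_i}$. Its rate is at most $\E\,r(\cS_i)$, its relevance is at least $\E\,v(\cS_i)$, and $v_m\le V(X)$. The implication (ii)$\Rightarrow$(iii) is immediate.

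(iii)$\Rightarrow$(i). Fix a menu, normalized so that $\sum_jv_j=1$, and an integer $n$. Let $X=(X_1,\dots,X_m)$ have independent coordinates, with $X_j$ uniform on $\lfloor e^{nr_j}\rfloor$ symbols. Thus $nr_j-\log2\le H(X_j)\le nr_j$. Let $Y=(\Xi,X_\Xi)$, where $\Xi$ is independent of $X$ and $\Pr(\Xi=j)=v_j$.

The best constant guess has accuracy $o(1)$ as $n\to\infty$. A guess $A$ generated from $X$ has accuracy $\sum_jv_j\Pr(A=(j,X_j))$. Hence $V(X)\le v_m$, and sending $X_j$ shows that $\Rs(nr_j)\ge v_j-o(1)$.

Let $T_1,\dots,T_m$ be nested and satisfy \eqref{eq:comp} at the rates $nr_1,\dots,nr_m$. Let $A_i$ be the best guess from $T_i$, and record the coordinates guessed correctly so far:
\[
\cS_i=\{j:\ A_{i'}=(j,X_j)\text{ for some }i'\le i\}.
\]
This is a plan, and $V(T_i)\le\E\,v(\cS_i)$. Let $B$ be the $i$ bits that indicate, for each $i'\le i$, whether $A_{i'}$ has the form $(j,X_j)$. The pair $(T_i,B)$ determines $\cS_i$ and all $X_j$ with $j\in\cS_i$. Consequently
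\[
H(X|T_i)\le m\log2+\E\sum_{j\notin\cS_i}H(X_j),
\qquad\text{so}\qquad
I(X;T_i)\ge n\,\E\,r(\cS_i)-2m\log2.
\]
The plan therefore satisfies \eqref{eq:plan} up to $o(1)$. Plans are distributions on a fixed finite set, so a subsequential limit satisfies \eqref{eq:plan} exactly.
\end{proof}

The same sources are extremal for cross-entropy with label-smoothed decoders. Indeed, if a prediction $a\in\cY$ stands for the law $\frac12\one\{y=a\}+\frac1{2K}$, its logarithmic loss is $\log(2K)-\one\{y=a\}\log(K+1)$. Relevance is then a fixed multiple of the gain in accuracy.

\subsection{The constants}
\begin{theorem}[Limits on the constants]\label{thm:lower}
Suppose the statements of Theorem~\ref{thm:menu} hold for every $m$. Let $a=(\sqrt5-1)/2$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item If $\sigma=1$ and $\delta=0$, then $\rho\le\sqrt3/2=0.8660\ldots$
\item If $\sigma=\rho=1$, then $\delta\ge a^5=0.0901\ldots$; here $m=2$ suffices.
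\item If $\rho=1$ and $\delta=0$, then $\sigma\ge e$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we prove an inequality for every deterministic chain and average it over a competitive plan.

(a) Let $p=1+\sqrt3$ and $b=3+\sqrt3$. Note that $p^2=2p+2$, $b=\sqrt3\,p$ and $b-1=p^2/2$. Take $v_j=p^j$ and $r_j=b^j$. Define positive weights $\mu_i,\pi_i$ through their tails,
\[
\sum_{l=i}^m\mu_l=\frac p{p-1}\,p^{-i},\qquad \sum_{l=i}^m\pi_l=\frac{\sqrt3}p\,b^{-i}.
\]
For $i<m$ this gives $\mu_i=p^{-i}$ and $\pi_i=b^{-i}/2$. Hence $\sum_i\mu_iv_i\ge m$ and $\sum_i\pi_ir_i\le m/2+1$.

Given a chain, let $j_1<j_2<\cdots$ be the distinct values of $\max\cS_i$ over nonempty $\cS_i$, first taken at stages $i_1<i_2<\cdots$. Write $\Sigma_k=\sum_{l=0}^{k-1}p^{-l}$, so that $\Sigma_0=0$, $\Sigma_k\le k$ and $p\Sigma_k=p+\Sigma_{k-1}$. Summing by parts, and charging only for the items $j_l$, gives
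\[
\sum_i\big[\mu_iv(\cS_i)-\pi_ir(\cS_i)\big]\le\frac1p\sum_l\Psi(k_l,\,j_l-i_l),
\qquad \Psi(k,g)=p^g\big(p\Sigma_k-3^{(g+1)/2}\big),
\]
where $k_1=\infty$ and $k_l=j_l-j_{l-1}$ for $l\ge2$. We claim that $\Psi(k,g)\le k$ for all integers $g$ and $k\ge1$.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item For $g\le-1$, $\Psi\le\Sigma_k\le k$.
\item For $g=0$, $\Psi=1+\Sigma_{k-1}\le k$.
\item For $g=1$, $\Psi=2-p+p\Sigma_{k-1}$. This is negative for $k=1$ and equals $2+\Sigma_{k-2}\le k$ otherwise.
\item For $g\ge2$, $\Psi<0$, because $p\Sigma_\infty=p^2/\sqrt3<5<3^{3/2}$.
\end{itemize}
The last estimate also shows that $\Psi(\infty,g)/p\le5$ for all $g$. Every chain thus has weighted value at most $5+m/p$. By \eqref{eq:plan}, $\rho m-m/2-1\le5+m/p$. Letting $m\to\infty$ gives $\rho\le\frac12+\frac1p=\frac{\sqrt3}2$.

(b) Recall that $a+a^2=1$. Take $(r_1,v_1)=(a^2,a)$ and $(r_2,v_2)=(1,1)$. Every chain satisfies
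\[
a^2\big[v(\cS_1)-r(\cS_1)\big]+a\big[v(\cS_2)-a^2r(\cS_2)\big]\le a^2.
\]
Indeed, if $1\in\cS_1$ the brackets are at most $a^3$ and $a-a^4$, and otherwise they are at most $0$ and $a$. By \eqref{eq:plan}, the expectation of the left side is at least $a^2(a^3-\delta)+a(a-\delta)=a^5+a^2-\delta$.

(c) Fix $\varepsilon\in(0,1)$ and take $r_j=e^{\varepsilon j}$ and $v_j=1-\varepsilon^j$. Call stage $i$ \emph{served} if $\cS_i$ contains some $j\ge i$. An unserved stage has $1-v(\cS_i)\ge\varepsilon^{i-1}$, while $\E[1-v(\cS_i)]\le\varepsilon^i$. So each stage is served with probability at least $1-\varepsilon$.

What remains is the lower bound for online bidding \cite{chrobak08}, which we prove for completeness. Define $\pi_i>0$ by $\sum_{l=i}^m\pi_l=e^{-\varepsilon i}$, so that $\sum_i\pi_ir_i\le\varepsilon m+1$. Let $i(j)$ be the first stage containing $j$. Item $j$ serves $(j-i(j)+1)^+$ stages. Using $e^t\ge e\,t^+$,
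\[
\sum_i\pi_ir(\cS_i)=\sum_{j\in\cS_m}e^{\varepsilon(j-i(j))}
\ge\varepsilon e^{1-\varepsilon}\sum_{j\in\cS_m}(j-i(j)+1)^+
\ge\varepsilon e^{1-\varepsilon}\cdot\#\{\text{served stages}\}.
\]
Thus $\sigma(\varepsilon m+1)\ge e^{1-\varepsilon}(1-\varepsilon)\varepsilon m$. Let $m\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{proposition}[Two budgets]\label{prop:two}
For $m=2$ and $\sigma=\rho=1$, the optimal constant is exactly $\delta=a^5$.
\end{proposition}
\begin{proof}
Normalize the menu to $(r_1,v_1)=(\theta,\alpha)$ and $(r_2,v_2)=(1,1)$. Consider two plans, both of which meet the rate constraints exactly. The first uses item $2$ with probability $\theta$ at stage $1$ and always at stage $2$. It loses $x=\alpha-\theta$ at stage $1$ and nothing at stage $2$, so we may assume $x>0$. The second uses item $1$ at stage $1$ and adds item $2$ with probability $1-\theta$ at stage $2$. It loses nothing at stage $1$ and $x'=\theta(1-\alpha)$ at stage $2$. A suitable mixture loses, at each stage,
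\[
\frac{xx'}{x+x'}=\frac{\theta(1-\alpha)(1-\theta/\alpha)}{1-\theta}\le\frac{t^2(1-t)}{1+t},\qquad t=\sqrt\theta,
\]
where we used $\alpha+\theta/\alpha\ge2t$. The derivative of the right side has the sign of $1-t-t^2$, so its maximum is $a^5$, at $t=a$. The converse is Theorem~\ref{thm:lower}(b).
\end{proof}

Passing from two budgets to all budgets therefore raises the worst-case additive loss from $0.0901\ldots$ to at most $0.098$.

\begin{corollary}[The price of successive refinement]\label{cor:sr}
Consider a memoryless source and a finite-valued distortion measure $d$, on finite source and reproduction alphabets, with rate--distortion function $R(D)$. Any feasible distortions $D_1>\dots>D_m$ are achievable by a successive refinement code with cumulative rates $e\,R(D_1),\dots,e\,R(D_m)$. No smaller constant than $e$ has this property.
\end{corollary}
\begin{proof}
By \cite{rimoldi94,effros99}, nondecreasing cumulative rates $R_i$ are achievable with distortions $D_i$ if and only if some reproductions $A_1,\dots,A_m$ satisfy $I(X;A_1,\dots,A_i)\le R_i$ and $\E\,d(X,A_i)\le D_i$ for all $i$. For achievability, apply Theorem~\ref{thm:main}(c) with $Y=X$ and $\ell=d$, using a constant reproduction whenever $R(D_i)=0$. Conversely, a smaller constant, applied to $d(x,\hat y)=\Pr(Y\ne\hat y\,|\,X=x)$, would give statement (iii) of Theorem~\ref{thm:menu} with $T_i=(A_1,\dots,A_i)$. This contradicts Theorem~\ref{thm:lower}(c).
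\end{proof}

\section{What two budgets can fail to share: Bayes decoders}\label{sec:bayes}
We return to the classical IB. The sources of Section~\ref{sec:lower} give no obstruction here, since a Bayes decoder profits from every coordinate it has seen. Nevertheless, a first description can be almost entirely wasted. The example is a large table with a pointer to one entry that the label nearly always reveals. At low rate the encoder must spend almost all of its rate on the pointer. Once the whole table is sent, the pointer is nearly worthless.

\begin{theorem}[The first description can be wasted]\label{thm:bayes}
For every $\varepsilon>0$ there are a finite source and rates $0<r_1<r_2$ with the following property. If $q\in[0,1]$ and $Y-X-T_2-T_1$ satisfies
\[
I(X;T_1)\le r_1,\qquad I(T_1;Y)\ge q\,\Rs(r_1),\qquad I(T_2;Y)\ge\Rs(r_2),
\]
then $I(X;T_2)\ge r_2+(q-\varepsilon)r_1$. Conversely, for every source and every $r_1<r_2$, these requirements can be met with $I(X;T_2)\le r_2+qr_1$.
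\end{theorem}
\begin{proof}
For the converse, run $Q_{r_1}$ with probability $q$ and then append the output of $Q_{r_2}$.

For the main claim, let $k\ge2$ be an integer and $n$ a multiple of $k$. Put
\[
L=\log n,\qquad M=n^k,\qquad \theta=k^{-2},\qquad d=\theta M,\qquad r_1=(k+1)L,\qquad r_2=ML.
\]
Let $X=(S,Z)$, where the pointer $S$ is uniform on $[M]$ and the table $Z=(Z_1,\dots,Z_M)$ is independent of $S$ and uniform on $[n]^M$. Given $X$, let $\Omega$ be a uniformly random $d$-subset of $[M]$ containing $S$. The label is $Z$ with probability $\theta$ and $Y'=(\Omega,Z_\Omega)$ otherwise; it includes the independent coin that makes this choice. For any representation $T$,
\begin{equation}
I(T;Y)=\theta I(T;Z)+(1-\theta)I(T;Y').
\label{eq:split}
\end{equation}
Let $\Pi=(\Pi_j)_{j\le M}$ be the posterior of $S$ given $(T,Z)$. The rate spent on the pointer is
\[
w(T)=I(T;S|Z)=\E\log(M\Pi_S).
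\]

\emph{Step 1 (the pointer alone has little relevance).} Let $\Omega'$ be a uniformly random $d$-subset, independent of everything else. For $f\in\R^M$ with average $\bar f$, write $f(\omega)=\sum_{j\in\omega}f_j$. The variance formula for sampling without replacement gives
\begin{equation}
\Var\big(f(\Omega')/\theta\big)=\frac{M-d}{\theta(M-1)}\sum_j(f_j-\bar f)^2\le\frac1\theta\sum_j(f_j-\bar f)^2.
\label{eq:var}
\end{equation}
Given $(T,Z)$, the set $\Omega$ has density $\Pi(\omega)/\theta$ with respect to the law of $\Omega'$. Given $Z$ alone, it has the law of $\Omega'$. Since $\KL\le\chi^2$, we obtain $I(T;\Omega|Z)\le\theta^{-1}\E\sum_j(\Pi_j-1/M)^2$.

The function
\[
\frac{x\log x-x+1}{(x-1)^2}=\int_0^1\frac{1-t}{1+t(x-1)}\,dt
\]
is decreasing, so on $[0,M]$ it is at least $(\log M-1)/M$. Applying this at $x=M\Pi_j$ and averaging over $j$ gives $\sum_j\Pi_j\log(M\Pi_j)\ge(\log M-1)\sum_j(\Pi_j-1/M)^2$. Therefore
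\[
I(T;Y|Z)\le I(T;\Omega|Z)\le\eta\,w(T),\qquad \eta=\frac1{\theta(\log M-1)}.
\]

\emph{Step 2 (at high rate the pointer is wasted).} We have $I(Z;Y|T)\ge\theta H(Z|T)$, together with
\[
I(T;Y)=I(Z;Y)+I(T;Y|Z)-I(Z;Y|T),\qquad I(X;T)=r_2-H(Z|T)+w(T).
\]
Combining these with Step~1,
\begin{equation}
I(T;Y)-\theta I(X;T)\le I(Z;Y)-\theta r_2-(\theta-\eta)\,w(T).
\label{eq:high}
\end{equation}

\emph{Step 3 (at low rate the pointer is needed).} We show that, with $c_k=2\log k+2k^2+5$,
\begin{equation}
I(T;Y)\le5\theta I(X;T)+\frac{w(T)}{k-1}+c_k.
\label{eq:low}
\end{equation}
For each fixed $\omega\subseteq[M]$, let $\iota_\omega=\log\big(n^{|\omega|}P_{Z_\omega|T}(Z_\omega|T)\big)$, a function of $(T,Z)$. Let $P'$ be the law obtained on replacing $\Omega$ by $\Omega'$. This replacement preserves the marginal laws of $T$ and of $Y'$, so
\begin{equation}
I(T;Y')=\KL(P_{TY'}\|P'_{TY'})+\E\,\iota_\Omega\le\log(1/\theta)+\E\,\iota_\Omega.
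\label{eq:change}
\end{equation}
Here data processing bounds the divergence by $I(T,Z;\Omega)\le I(S;\Omega)=\log(1/\theta)$.

Independence of the $Z_j$ gives $\E\,\iota_\omega=I(T;Z_\omega)\le\sum_{j\in\omega}I(T;Z_j|Z_1,\dots,Z_{j-1})$. Also $\E\,\iota_\omega^-\le\E\,e^{-\iota_\omega}\le1$. Hence an independent uniformly random subset $\Omega''$ of any fixed size at most $d$ satisfies
\begin{equation}
\E\,\iota_{\Omega''}^+\le\theta I(T;Z)+1.
\label{eq:indep}
\end{equation}

Let $\widetilde\Pi_j=\Pi_j\one\{\Pi_j\le1/n\}$, and let $\mathcal G$ be the event that $\Pi_S\le1/n$ and $\widetilde\Pi(\Omega)\le2\theta$. Given $(T,Z)$, the law of $\Omega$ restricted to $\{\Pi_S\le1/n\}$ has density $\widetilde\Pi(\omega)/\theta$ with respect to that of $\Omega'$. Thus $\E[\iota_\Omega\one_{\mathcal G}]\le2\,\E\,\iota_{\Omega'}^+$.

Outside $\mathcal G$, use $\iota_\Omega\le L+\iota^+_{\Omega\setminus\{S\}}$. Given $(T,Z,S)$, the set $\Omega\setminus\{S\}$ has density at most $M/(M-d+1)\le2$ with respect to a uniformly random $(d-1)$-subset. Two applications of \eqref{eq:indep} now give
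\begin{equation}
\E\,\iota_\Omega\le L\Pr(\mathcal G^c)+4\theta I(T;Z)+4.
\label{eq:iota}
\end{equation}

It remains to bound $\Pr(\mathcal G^c)$. The negative part of $\log(M\Pi_S)$ has mean at most $\E[1/(M\Pi_S)]\le1$. Since $\log(M/n)=(k-1)L$, Markov's inequality gives $\Pr(\Pi_S>1/n)\le(w(T)+1)/((k-1)L)$. Next, given $(T,Z)$, the variable $\zeta=\widetilde\Pi(\Omega')/\theta$ has mean at most $1$ and, by \eqref{eq:var}, variance at most $1/(\theta n)$. As $\zeta\le2(\zeta-1)^2$ for $\zeta\ge2$,
\[
\Pr\big(\Pi_S\le1/n,\ \widetilde\Pi(\Omega)>2\theta\big)=\E[\zeta\one\{\zeta>2\}]\le\frac2{\theta n}.
\]
So $L\Pr(\mathcal G^c)\le w(T)/(k-1)+1+2k^2$. Together with \eqref{eq:split}, \eqref{eq:change} and \eqref{eq:iota}, this proves \eqref{eq:low}.

\emph{Step 4 (conclusion).} The representation $(S,Z_S)$ has rate $r_1$ and relevance at least $(1-\theta)I(Z_S;Y'|S)=(1-\theta)L$. Applying \eqref{eq:low} to $T_1$ therefore gives
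\[
\frac{w(T_1)}{r_1}\ge\frac{k-1}{k+1}\Big(q-\frac{5k+6}{k^2}-\frac{c_k}L\Big).
\]
Data processing gives $w(T_2)\ge w(T_1)$, and $I(T_2;Y)\ge\Rs(r_2)\ge I(Z;Y)$. Once $\eta<\theta$, \eqref{eq:high} yields
\[
I(X;T_2)\ge r_2+(1-\eta/\theta)\,w(T_1).
\]
For fixed $k$, both $c_k/L$ and $\eta/\theta$ tend to zero as $n\to\infty$. Choose $k$ large and then $n$ large.
\end{proof}

Taking $T_2$ to be optimal at rate $r_2$ forces $q\le\varepsilon$. No compressor applied to that optimum recovers more than a fraction $\varepsilon$ of $\Rs(r_1)$ at rate $r_1$. On the same source, Theorem~\ref{thm:main}(a) attains $82\%$ at every rate.

\begin{corollary}[The gap for $K$ labels]\label{cor:logK}
For the classical IB, let $\Delta_K$ be the supremum over sources with $K$ labels of the infimum over nested families of $\sup_{\lambda>0}\Delta(\lambda)$. There is $c'>0$ such that $c'\log K\le\Delta_K\le0.098\log K$ for all large $K$.
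\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}(b). For the lower bound, take the source above with $k=12$, and fix $n$ so large that $c_k\le L/4$ and $\eta\le\theta/2$. Let $\lambda_1=5\theta$, $\lambda_2=\theta$ and $D_l(T)=J_{\lambda_l}(T)-J^\star(\lambda_l)\ge0$. Comparing \eqref{eq:low} with the representation $(S,Z_S)$, and \eqref{eq:high} with the representation $Z$, gives
\[
D_1(T)\ge L/4-w(T)/11,\qquad D_2(T)\ge w(T)/288.
\]
Every chain $Y-X-T_2-T_1$ thus has $D_1(T_1)+27D_2(T_2)\ge L/4$, and so $D_1(T_1)+D_2(T_2)\ge L/108$.

Now take $N$ independent copies $(X^N,Y^N)$ of the source and a chain $Y^N-X^N-T_2-T_1$. For each $i$, the variables $T_{l,i}=(T_l,X^{i-1})$ form such a chain for $(X_i,Y_i)$. The chain rule and data processing give
\[
I(X^N;T_l)=\sum_iI(X_i;T_{l,i}),\qquad
I(T_l;Y^N)=\sum_iI(T_l,Y^{i-1};Y_i)\le\sum_iI(T_{l,i};Y_i).
\]
The optimum for the product source is at most $NJ^\star(\lambda_l)$, so its two gaps sum to at least $NL/108$.

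If a nested family uses the finer member at $\lambda_1$, exchanging the two members does not increase this sum, because $\lambda_1>\lambda_2$. Hence every nested family has $\sup_\lambda\Delta(\lambda)\ge NL/216$. The product has $K_0^N$ labels for a fixed $K_0$, and other values of $K$ are reached by adding unused labels.
\end{proof}

\section{Learning algorithm and cost model}\label{sec:alg}
The proof of Theorem~\ref{thm:main} uses the optimality of the encoders only to identify the benchmark. Suppose instead that a finite library of encoder--decoder pairs has been trained, with known positive rates and known relevances. Let $f$ be the least nondecreasing concave function above these points with $f(0)=0$. Time sharing within the library and the best constant prediction attains relevance $f(r)$ at rate at most $r$. So Theorem~\ref{thm:main} holds with $f$ in place of $\Rs$. For parts (a) and (b) the procedure is as follows.
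\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item For each input, draw $\Theta$ and form the budgets $\beta_j=e^{u(j+\Theta)}$, $j\in\mathbb Z$. Their ratio $e^u$ is about $2.38$ for (a) and $4.85$ for (b).
\item In increasing order of $j$, emit the prediction of the library member with the best Lagrangian at $\beta_j$, the constant prediction included.
\item To operate at rate $r$, cut the sequence at the point $s$ with $\mathsf r(s)=r$ and use the last prediction.
\end{enumerate}
A new budget requires only a new cut point. The procedure does not reduce the cost of training the library. As always in the IB, rate and relevance are averages, here over both the input and $\Theta$.

\section{Conclusion}\label{sec:disc}
Up to a universal constant, the only part of an IB solution that must know the budget is a cut point. This holds even though optimal encoders at different budgets can share almost nothing, and even though compressing a single high-rate optimum can fail completely.

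Over all losses, the price of nesting in rate is exactly $e$. We have not determined the two relevance constants exactly. They lie in $[0.82,\sqrt3/2]$ and $[0.0901,0.098]$, and we conjecture that the bounds of Theorem~\ref{thm:lower} are the true values. For the classical IB all three guarantees apply and a positive loss is unavoidable, but the best constants may be more favorable. Finding them remains open.

\end{document}
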